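\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\PASE}{P_{\text{ASE}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title{The Nonlinear Shannon Limit of an Optical Channel\\ with Weighted Memory: A Gaussian Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The finite-memory Gaussian noise (GN) model of Agrell, Alvarado, Durisi, and Karlsson computes the nonlinear noise from a rectangular window of input powers. It suggests that the nonlinear Shannon limit, i.e., the peak of the regular GN capacity, need not constrain coded transmission. We determine how this conclusion depends on the shape of the window. If the window is positive definite and its logarithmic curvature $\kappa$ is finite, then no code exceeds the running maximum of the GN capacity by more than $4\kappa^{1/3}$ nat/symbol, at any power. For a Gaussian window matched to their 700~km link, the capacity lies between 6.71 and 7.05~bit/symbol at every power above $-1.8$~dBm. For even log-concave shapes, the two conditions are also necessary: as the window widens, the limit holds uniformly in power for every choice of link parameters if and only if the shape is positive definite and has finite curvature. For the windows $\exp(-|j/N|^\beta)$, the threshold is the Gaussian. The limit holds in this sense when $\beta\le2$, whereas for $\beta>2$ and fixed $N$ the capacity is $(1-2/\beta)(\ln\ln P-\ln\ln\ln P)+O(1)$ at high power $P$.
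\end{abstract}

\section{Introduction}

In a long coherent fiber link without inline dispersion compensation, the distortion caused by the Kerr effect resembles Gaussian noise whose variance is cubic in the launch power. This is the Gaussian noise (GN) model \cite{splett,poggiolini}. Inserting that variance into Shannon's formula gives a rate with a finite peak, commonly called the nonlinear Shannon limit.

Agrell, Alvarado, Durisi, and Karlsson \cite{aadk} pointed out that this calculation is not a converse, because the GN noise depends on the input distribution and not on the symbols that were sent. They replaced the average power by the empirical power of $2N+1$ adjacent symbols and obtained a fixed channel law. They gave a lower bound on its capacity which, evaluated numerically, stays positive at high power, and they concluded that the nonlinear Shannon limit does not rule out substantially better transmission schemes. They also noted that equal weights on the neighboring symbols are an idealization, and asked for an analysis of more realistic models.

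In this paper, the weights are allowed to vary, and we ask how much a transmission scheme can gain. There are two ways to gain. The transmitter can arrange its power so that strong symbols meet weak noise, or it can send information in the noise variance itself. We show that the first is useless if the weights form a positive definite sequence, and that the second is controlled by the curvature of their logarithm. This gives an upper bound that holds at all powers and nearly meets the rate of independent Gaussian inputs. Thus there are fixed channel laws, defined for arbitrary dependent and heavy-tailed inputs, on which the nonlinear Shannon limit is the capacity at unlimited power up to an arbitrarily small error.

We then show that, among even log-concave shapes, neither condition can be dropped. For this purpose we determine the capacity for every even log-concave weight sequence to within an additive constant that depends only on the peak signal-to-noise ratio (SNR).

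The closest earlier result is due to Shenoy and Sharma \cite{shenoy}, who improved the lower bound of \cite{aadk} using independent Gaussian inputs and left upper bounds open. The lower bound in our Theorem~\ref{th:main} is their bound with weights inserted. For the nonlinear Schr\"odinger equation, Kramer, Yousefi, and Kschischang \cite{kramer} proved the upper bound $\ln(1+\mathrm{SNR})$, which is unbounded in power. Secondini and Forestieri \cite{secondini} showed that several other approximate fiber models allow arbitrarily large rates, and stressed that a true nonlinear Shannon limit had not been demonstrated. Exponentially weighted input energies were used by Wu \emph{et al.} \cite{wu} to predict the interference of shaped signals.

Koch, Lapidoth, and Sotiriadis \cite{heat} studied a channel whose noise variance is affine in the past input powers, and Koch and Lapidoth \cite{multipath} studied noncoherent multipath fading. In both of these one-sided models, roughly speaking, the capacity is unbounded as soon as the weights decay faster than geometrically. In particular, it is unbounded for Gaussian weights. Dispersion acts in both directions of time, and for the two-sided model studied here Gaussian weights give a bounded capacity.

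Three ideas are borrowed. The upper bounds use an auxiliary output distribution, as in \cite{lapidothmoser}. The inequality behind Lemma~\ref{lem:snr} is a case of the maximum-diversity theorem of Leinster and Meckes \cite{leinster}. The signals in Appendix~\ref{app:general} develop the geometric power ramps of \cite{lapidoth,multipath}.

Sec.~\ref{sec:model} defines the channel, Sec.~\ref{sec:cap} states and evaluates the results, and Sec.~\ref{sec:disc} discusses them. All proofs are in the appendices.

\emph{Notation:} Rates are in nats unless bits are specified. Vectors are bold, $t^+=\max(t,0)$, and $t^-=(-t)^+$. The circularly symmetric complex Gaussian law with mean $x$ and variance $\nu$ is $\CN(x,\nu)$.

\section{Channel Modeling: Rectangular and Weighted Memory}\label{sec:model}

\subsection{The Regular GN Model}

A link is described by the amplifier noise power $\PASE>0$ and the nonlinear interference coefficient $\eta>0$. At power $s$, the noise variance and the SNR of the regular GN model are
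\[
\rho(s)=\PASE+\eta s^3,\qquad g(s)=s/\rho(s).
\]
The SNR is largest at $P_*=(\PASE/2\eta)^{1/3}$. With $g_*=g(P_*)$, we have
\begin{equation}\label{eq:scale}
\rho(P_*t)=\PASE(1+t^3/2),\qquad g(P_*t)=\frac{3g_*t}{2+t^3}.
\end{equation}
Put $\bar g(P)=g(\min(P,P_*))$. By \eqref{eq:scale}, this function is concave and nondecreasing. The running maximum of the GN capacity and the \emph{nonlinear Shannon limit} are, respectively,
\[
\bar C(P)=\ln(1+\bar g(P)),\qquad C_*=\ln(1+g_*).
\]

\subsection{The Weighted-Memory GN Model}

A \emph{profile} is a nonnegative sequence $(w_j)_{j\in\Z}$ with $w_j=w_{-j}$, $w_0>0$, and $\sum_jw_j=1$. For an input $\bx\in\mathbb C^n$, let $p_i=|x_i|^2$ for $1\le i\le n$ and $p_i=0$ otherwise. The outputs, for $1\le k\le n$, are
\begin{equation}\label{eq:channel}
Y_k=x_k+\sqrt{\rho_k}\,\tilde Z_k,\qquad \rho_k=\rho(S_k),\qquad S_k=\sum_iw_{k-i}p_i,
\end{equation}
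where the $\tilde Z_k$ are independent $\CN(0,1)$ variables, independent of the input. The model of \cite{aadk} has the rectangular profile $w_j=1/(2N+1)$ for $|j|\le N$. For every profile, \eqref{eq:channel} is a fixed conditional law. For independent, identically distributed inputs, it approaches the regular GN model as $\max_jw_j\to0$.

A profile is \emph{positive definite} if the Toeplitz matrix $(w_{k-l})$ is positive semidefinite. It is \emph{unimodal} if $w_0\ge w_1\ge\cdots$. It is \emph{log-concave} if $\phi(j)=\ln(w_0/w_j)\in[0,\infty]$ is convex on $\Z$, which implies that it is unimodal. Its \emph{curvature} is
\[
\kappa=\sup_{j\in\Z}\ \ln\frac{w_j^2}{w_{j-1}w_{j+1}},
\]
with $\kappa=\infty$ if some weight is zero. For example, the Gaussian profile $w_j\propto e^{-j^2/(2v)}$ is positive definite and log-concave, and has $\kappa=1/v$.

\section{Channel Capacity}\label{sec:cap}

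\subsection{Preliminaries}

The capacity $C(P)$ is the supremum of the rates achievable on \eqref{eq:channel} with vanishing error probability, when every codeword satisfies
\begin{equation}\label{eq:power}
\sum_{i=1}^np_i\le nP.
\end{equation}
This is the constraint used in \cite{shenoy}. Our upper bounds also cover the equality constraint of \cite{aadk}. By Fano's inequality, $C(P)\le\limsup_n\sup I(\bX;\bY)/n$, where the supremum is over random inputs satisfying \eqref{eq:power}. Our lower bounds are proved by constructing codes, so no information stability is assumed.

\subsection{Profiles with Finite Curvature}

The rate that can be carried by the noise variance will be bounded by
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\inf_{\ell\in\{1,2,\ldots\},\ \sigma>0}\left\{\frac{\kappa(\ell^2-1)}4+\frac{\sigma^2}2+\frac1\ell\left[2\ln\Bigl(1+\sqrt{1+3\kappa\ell^2/\sigma}\Bigr)-\frac12\ln\frac{2\pi}e\right]\right\}.
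\end{equation}

\begin{theorem}\label{th:main}
Let the profile have curvature $\kappa<\infty$. If it is positive definite, then for all $\PASE,\eta,P>0$,
\begin{equation}\label{eq:main}
\bar C(P)-2w_0\ \le\ C(P)\ \le\ \bar C(P)+\Phi(\kappa),
\end{equation}
where $\Phi(\kappa)\le4\kappa^{1/3}$. Without positive definiteness, $C(P)\le\ln(1+g_*/w_0)+\Phi(\kappa)$, and if the profile is unimodal, $C(P)\le\ln(1+2g_*)+\Phi(\kappa)$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

Neither error term in \eqref{eq:main} depends on the power or on the link parameters.

A profile of finite curvature has infinitely many nonzero weights. The upper bound survives truncation to a strictly finite memory, up to a power that is inversely proportional to the discarded weight.

\begin{corollary}\label{cor:trunc}
Let the profile be positive definite with $\kappa<\infty$. Set its weights with $|j|>L$ to zero, leave the others unchanged, and let $\tau=\sum_{|j|>L}w_j$ be the discarded weight. The resulting channel has capacity at most
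\[
\bar C(P)+\Phi(\kappa)+2^{1/3}\tau P/P_*.
\]
\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Log-Concave Profiles}

For a log-concave profile, define the slopes $s_j=\phi(j+1)-\phi(j)\in[-\infty,\infty]$ whenever $w_j+w_{j+1}>0$. They are nondecreasing in $j$, and $s_{-j-1}=-s_j$. For $c\ge0$ with $w_c>0$, put
\[
a_c=s_{c-1}^+,\qquad \delta_c=s_c-a_c.
\]

These numbers have a simple meaning. Suppose that the input power falls from one symbol to the next by a factor whose logarithm lies in $[a_c,a_c+\delta_c]$. Then the largest term in $S_k$ comes from the symbol sent $c$ slots earlier, and the position of the logarithm within this interval can carry data. To reach lag $c$ after a power maximum, however, $c$ slots must pass without data, and $\ln S_k$ must fall by $\phi(c)$.

Accordingly, a \emph{schedule} is a list of $m\ge1$ pairs $(c_t,z_t)$, where $c_t\ge0$ is an integer with $w_{c_t}>0$ and $z_t$ is a real number with $0\le z_t\le\delta_{c_t}$. With $J=\max_tc_t$, its \emph{height} and \emph{rate} are
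\[
\phi(J)+\sum_{t=1}^m(a_{c_t}+z_t)\qquad\text{and}\qquad\frac1{J+m}\sum_{t=1}^m\ln(1+z_t).
\]
Let $\Gamma(q)$ be the supremum of the rates of all schedules of height at most $q$.

\begin{theorem}\label{th:general}
There is a constant $K$, depending only on $g_*$, such that for every log-concave profile and every $P>0$,
\[
\bigl|C(P)-\Gamma\bigl(\ln(1+P/P_*)\bigr)\bigr|\le K.
\]
In particular, a log-concave profile has $\sup_PC(P)<\infty$ if and only if $\kappa<\infty$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:general}.
\end{IEEEproof}

\subsection{The Gaussian Threshold}

We can now identify the log-concave shapes for which the nonlinear Shannon limit is exact at long memory.

\begin{theorem}\label{th:iff}
Let $f$ be an even log-concave probability density on $\mathbb R$, with Fourier transform $\hat f$. For $N=1,2,\ldots$, let $C_N(P)$ be the capacity for the profile $w_j\propto f(j/N)$. The following are equivalent.
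\begin{enumerate}
\item[(a)] For all $\PASE,\eta>0$, $\ \sup_P|C_N(P)-\bar C(P)|\to0$ as $N\to\infty$.
\item[(b)] For all $\PASE,\eta>0$, $\ \limsup_{N\to\infty}\sup_PC_N(P)\le C_*$.
\item[(c)] $\hat f\ge0$, $f>0$ everywhere, and $\displaystyle\kappa_f=\sup_{t\in\mathbb R}\ln\frac{f(t)^2}{f(t-1)f(t+1)}<\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:iff}.
\end{IEEEproof}

\begin{corollary}\label{cor:beta}
Let $w_j\propto\exp(-|j/N|^\beta)$. If $0<\beta\le2$, then for every $P>0$,
\[
\bar C(P)-2w_0\le C(P)\le\bar C(P)+6N^{-\beta/3},
\]
where $w_0=O(1/N)$ for fixed $\beta$. If $\beta>2$, then for fixed $\beta,N,\PASE,\eta$ and $P\to\infty$,
\[
C(P)=\Bigl(1-\frac2\beta\Bigr)\bigl(\ln\ln P-\ln\ln\ln P\bigr)+O(1).
\]
\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{app:beta}.
\end{IEEEproof}

\begin{remark}
Gaussian decay is also a threshold for linear dispersive propagation. By Hardy's uncertainty principle, a nonzero pulse cannot decay faster than every Gaussian at two different distances along the fiber \cite{hardy,ekpv}. This motivates the study of $\beta\le2$. It does not derive a profile from the propagation equation, and it is not used in the proofs.
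\end{remark}

\subsection{Numerical Results}

The 700~km link of \cite{aadk} has $\PASE=4.1\cdot10^{-6}$~W, $\eta=7244~\mathrm W^{-2}$, and a rectangular profile with $N=50$. Hence $P_*\approx0.657$~mW (about $-1.83$~dBm), $g_*\approx106.75$, and $C_*\approx6.752$~bit/symbol.

That rectangular profile has variance $850$, so we consider the Gaussian profile $w_j\propto e^{-j^2/1700}$. It has $\kappa=1/850$ and $w_0<0.0137$. Taking $\ell=11$ and $\sigma=0.22$ in \eqref{eq:Phi} gives $\Phi(\kappa)<0.2031$~nat. Theorem~\ref{th:main} then yields
\[
6.71\ \text{bit/symbol}\ \le\ C(P)\ \le\ 7.05\ \text{bit/symbol}\qquad\text{for every }P\ge P_*.
\]
On this channel, no combination of coding, shaping, and launch power gains $0.3$~bit/symbol over the nonlinear Shannon limit. If the memory is truncated at $L=250$, then $\tau<2\cdot10^{-17}$, and by Corollary~\ref{cor:trunc} the bound of $7.05$~bit/symbol still holds for all $P\le10^9$~W.

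\section{Discussion and Conclusions}\label{sec:disc}

Replacing the average power in the GN model by an empirical power, as proposed in \cite{aadk}, makes the capacity question well posed. It does not by itself remove the nonlinear Shannon limit. With wide Gaussian or exponential weights, independent Gaussian symbols of power $\min(P,P_*)$ are nearly optimal at every power. With weights $\exp(-|j/N|^\beta)$ and $\beta>2$, or with rectangular weights, the capacity is unbounded. All these models agree for independent, identically distributed inputs at long memory, so validating a model on such inputs does not determine its high-power capacity.

The results concern the channels \eqref{eq:channel}. They give no upper bound for the nonlinear Schr\"odinger equation, in which part of the interference is deterministic and can be compensated. We do not claim that the exponent $1/3$ in Theorem~\ref{th:main} is optimal, and we have not characterized bounded capacity for profiles that are not log-concave.

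\appendices

\section{Three Lemmas}\label{app:lemmas}

In Appendices~\ref{app:lemmas}--\ref{app:general}, the terms $o(n)$ and $O(\ln n)$ are uniform over inputs satisfying \eqref{eq:power}, with all other parameters fixed.

\begin{lemma}\label{lem:snr}
Every input satisfying \eqref{eq:power} obeys
\begin{equation}\label{eq:snr}
\sum_{k=1}^n\frac{p_k}{\rho_k}\le nG+o(n).
\end{equation}
Here one may take $G=\bar g(P)$ for a positive definite profile, $G=2g_*$ for a unimodal profile, and $G=g_*/w_0$ for any profile.
\end{lemma}
\begin{IEEEproof}
Let $y_k=p_k/S_k$ if $p_k>0$ and $y_k=0$ otherwise. Then $p_k/\rho_k=y_kg(S_k)$ and $y_k\le1/w_0$, which proves the last case.

Suppose that $w$ is positive definite, and write $\langle y,y'\rangle=\sum_{k,l}w_{k-l}y_ky'_l$. Summing over indices with $p_k,p_l>0$ and using the symmetry of $w$, we get
\[
\langle y,y\rangle\le\sum_{k,l}w_{k-l}p_kp_l\,\frac{S_k^{-2}+S_l^{-2}}2=\sum_ky_k.
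\]
Let $r=\lceil\sqrt n\rceil$, let $\tau_r=\sum_{|j|>r}w_j$, and let $\chi$ be the indicator of $[1-r,n+r]$. Then $\langle y,\chi\rangle\ge(1-\tau_r)\sum_ky_k$ and $\langle\chi,\chi\rangle\le n+2r$. The Cauchy--Schwarz inequality for $\langle\cdot,\cdot\rangle$ gives
\begin{equation}\label{eq:div}
\sum_ky_k\le\frac{n+2r}{(1-\tau_r)^2}=n+o(n).
\end{equation}
(The left side is the diversity of order zero in \cite{leinster}.) Let $\alpha_0+\alpha_1s$ be the tangent to $\bar g$ at $s=P$. It dominates $g$, and $\alpha_0,\alpha_1\ge0$. Hence
\[
\sum_ky_kg(S_k)\le\alpha_0\sum_ky_k+\alpha_1\sum_kp_k\le n\bar g(P)+o(n).
\]

A unimodal profile is a mixture of rectangular profiles. The rectangular profile on $[-N,N]$ is at least half of the positive definite profile $(N+1-|j|)^+/(N+1)^2$. Therefore $w\ge\tilde w/2$ for some positive definite profile $\tilde w$. Applying \eqref{eq:div} to $\tilde w$ gives $\sum_ky_k\le2n+o(n)$, and $g\le g_*$ completes the proof.
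\end{IEEEproof}

\begin{lemma}\label{lem:genie}
Let $G$ be as in Lemma~\ref{lem:snr}, and let $\bX$ be a random input satisfying \eqref{eq:power}. Let $\bT$ be conditionally independent of $\bY$ given $\bX$. If $\hat V_1,\ldots,\hat V_n$ are functions of $\bT$ with
\begin{equation}\label{eq:cond}
\E[e^{-\hat V_k}\mid\bX]\le1/\rho_k,
\end{equation}
then
\[
I(\bX;\bY)\le n\ln(1+G)+I(\bX;\bT)+\sum_{k=1}^n\E[\hat V_k-\ln\rho_k]+o(n).
\]
\end{lemma}
\begin{IEEEproof}
We have $I(\bX;\bY)\le I(\bX;\bT)+I(\bX;\bY\mid\bT)$. The last term is at most the expected relative entropy between the channel law and the auxiliary output law $\prod_k\CN(0,(1+G)e^{\hat V_k})$. This equals
\begin{equation}\label{eq:kl}
\sum_{k=1}^n\E\left[\ln(1+G)+\hat V_k-\ln\rho_k+\frac{(p_k+\rho_k)e^{-\hat V_k}}{1+G}-1\right].
\end{equation}
By \eqref{eq:cond}, the fraction has conditional mean at most $(1+p_k/\rho_k)/(1+G)$ given $\bX$. By \eqref{eq:snr}, these quantities sum to at most $n+o(n)$.
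\end{IEEEproof}

The third lemma extends \cite[Theorem~1]{shenoy} to general weights and periodic powers.

\begin{lemma}\label{lem:gauss}
Let $(P_k)_{k\in\Z}$ be a nonnegative periodic sequence with mean at most $P$. Put
\[
m_{r,k}=\sum_i(w_{k-i}P_i)^r,\qquad \nu_k=\PASE+\eta\,(m_{1,k}^3+3m_{1,k}m_{2,k}+2m_{3,k}).
\]
Then $C(P)\ge R$, where $R$ is the mean of $\ln(1+P_k/\nu_k)$ over one period.
\end{lemma}
\begin{IEEEproof}
By scaling and continuity, we may assume that the mean of $P_k$ is less than $P$. Draw the codewords with independent entries $X_k\sim\CN(0,P_k)$, and define
\[
\Lambda(\bx,\by)=\sum_{k=1}^n\left[\ln\Bigl(1+\frac{P_k}{\nu_k}\Bigr)+\frac{|y_k|^2}{P_k+\nu_k}-\frac{|y_k-x_k|^2}{\nu_k}\right].
\]
For each fixed $\by$, $\E[e^{\Lambda(\bX,\by)}]=1$. A codeword that was not sent therefore has $\Lambda\ge n(R-\epsilon)$ with probability at most $e^{-n(R-\epsilon)}$.

For the transmitted codeword, first extend the random input to all of $\Z$. The $r$th cumulant of $S_k$ is then $(r-1)!\,m_{r,k}$, so $\E[\rho_k]=\nu_k$. The last two fractions in $\Lambda$ both have mean one. The ergodic theorem, applied to the shift by one period, gives $\Lambda/n\to R$. Deleting the inputs outside $[1,n]$ changes $Y_k$ by an amount whose mean square is bounded and tends to zero as $\min(k,n-k)\to\infty$. So $\Lambda/n\to R$ in probability on the channel \eqref{eq:channel} as well.

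Threshold decoding thus achieves the rate $R-2\epsilon$. A vanishing fraction of the codewords violate \eqref{eq:power}, and these are discarded.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:trunc}}\label{app:main}

\emph{Lower bound.} Apply Lemma~\ref{lem:gauss} with $P_k=P'=\min(P,P_*)$. Positive definiteness gives $w_j\le w_0$, and \eqref{eq:scale} gives $\eta P'^3\le\rho(P')/3$. Hence
\[
\nu_k\le\rho(P')+5w_0\eta P'^3\le(1+2w_0)\rho(P'),
\]
and $C(P)\ge\bar C(P)-\ln(1+2w_0)\ge\bar C(P)-2w_0$.

\emph{The noise variance inherits the curvature.} For $k\in\Z$, let $V_k=\ln\rho(S_k)$. Since $0\le S_k\le nP$, we have $|V_k|=O(\ln n)$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
S_{k-1}S_{k+1}&\ge\Bigl(\sum_i\sqrt{w_{k-1-i}w_{k+1-i}}\,p_i\Bigr)^2\ge e^{-\kappa}S_k^2,\\
\rho(S_{k-1})\rho(S_{k+1})&\ge\bigl(\PASE+\eta(S_{k-1}S_{k+1})^{3/2}\bigr)^2\ge e^{-3\kappa}\rho(S_k)^2.
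\end{align*}
Thus, for every input,
\begin{equation}\label{eq:convex}
k\mapsto V_k+\tfrac32\kappa k^2\quad\text{is convex on }\Z.
\end{equation}

\emph{Side information.} Fix $\ell$, $\sigma$, and the law of $\bX$. Consider a grid $k_t=k_0+t\ell$, $0\le t\le M$, that covers $[1,n]$, with $M=n/\ell+O(1)$. Let $\bar V_k$ be the linear interpolation of the values $V_{k_t}$. The interpolation weights of each interior grid point sum to $\ell$, so
\[
\sum_{k=1}^n\bar V_k=\ell\sum_{t:\,1\le k_t\le n}V_{k_t}+O(\ln n).
\]
Averaged over the $\ell$ residues of $k_0$, the right side is $\sum_{k=1}^nV_k+O(\ln n)$. We can therefore fix $k_0$ so that
\begin{equation}\label{eq:offset}
\sum_{k=1}^n\E[\bar V_k-V_k]\le O(\ln n).
\end{equation}

Let $T_t=V_{k_t}+\sigma\Xi_t$, where the $\Xi_t$ are standard real Gaussian variables, independent of each other and of everything else. Let $\bar T_k$ be the linear interpolation of these values. With $r_k=(k-k_0)\bmod\ell$, set
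\[
\hat V_k=\bar T_k+\tfrac32\kappa\,r_k(\ell-r_k)+\tfrac12\sigma^2.
\]
By \eqref{eq:convex}, $V_k\le\bar V_k+\frac32\kappa r_k(\ell-r_k)$. Given $\bX$, the difference $\bar T_k-\bar V_k$ is a centered Gaussian variable of variance at most $\sigma^2$. Together these facts give \eqref{eq:cond}. The mean of $r(\ell-r)$ over $0\le r<\ell$ is $(\ell^2-1)/6$, so \eqref{eq:offset} gives
\begin{equation}\label{eq:bias}
\sum_{k=1}^n\E[\hat V_k-V_k]\le n\left(\frac{\kappa(\ell^2-1)}4+\frac{\sigma^2}2\right)+o(n).
\end{equation}

\emph{The cost of the side information.} For $1\le t<M$, let
\[
W_t=T_{t+1}-2T_t+T_{t-1}+3\kappa\ell^2.
\]
By \eqref{eq:convex}, $W_t$ is the sum of a nonnegative variable and a centered Gaussian variable of variance $6\sigma^2$. Hence $\E[W_t^-]\le\sigma\sqrt{3/\pi}\le\sigma$. The second differences telescope, so $\sum_t\E[W_t]=3\kappa\ell^2M+O(\ln n)$. With $A_+=\sigma+3\kappa\ell^2$ and $A_-=\sigma$, it follows that
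\[
\sum_t\E[W_t^\pm]\le MA_\pm+O(\ln n).
\]
Bound the differential entropy $h(W_t)$ by the cross-entropy with the density
\[
\frac{\exp(-x^+/\alpha_+-x^-/\alpha_-)}{\alpha_++\alpha_-},\qquad\alpha_\pm=\sqrt{A_\pm}\bigl(\sqrt{A_+}+\sqrt{A_-}\bigr).
\]
This gives $\sum_th(W_t)\le M[1+2\ln(\sqrt{A_+}+\sqrt{A_-})]+o(n)$.

The map $\bT\mapsto(T_0,T_1,W_1,\ldots,W_{M-1})$ has unit Jacobian, and $h(T_0),h(T_1)=o(n)$. Also, $h(\bT\mid\bX)=(M+1)\ln(\sigma\sqrt{2\pi e})$. Therefore
\begin{equation}\label{eq:cost}
I(\bX;\bT)\le\frac n\ell\left[2\ln\Bigl(1+\sqrt{1+3\kappa\ell^2/\sigma}\Bigr)-\frac12\ln\frac{2\pi}e\right]+o(n).
\end{equation}
Inserting \eqref{eq:bias} and \eqref{eq:cost} into Lemma~\ref{lem:genie} gives $C(P)\le\ln(1+G)+\Phi(\kappa)$ for each $G$ allowed by Lemma~\ref{lem:snr}.

\emph{The estimate of $\Phi$.} Let $x=\kappa^{1/3}$. If $x\le1$, take $\ell=\lceil1/x\rceil$ and $\sigma=\sqrt x$. Then $\ell^2-1\le3/x^2$ and $3\kappa\ell^2/\sigma\le12$, so the three terms of \eqref{eq:Phi} are at most $0.75x$, $0.5x$, and $2.7x$. If $x>1$, take $\ell=\sigma=1$, which gives $\Phi(\kappa)\le2.3+3\ln x\le4x$. This proves the theorem.

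\emph{Truncation.} Let $S'_k\le S_k$ and $\rho'_k\le\rho_k$ refer to the truncated channel. Keep $\bT$ and $\hat V_k$ as defined from the full profile. The only change is that $\rho'_k$ replaces $\rho_k$ in \eqref{eq:kl}, which increases that sum by at most $\sum_k\E[\ln\rho_k-\ln\rho'_k]$. By \eqref{eq:scale}, the derivative of $\ln\rho$ is at most
\[
\frac1{P_*}\max_{t\ge0}\frac{3t^2}{2+t^3}=\frac{2^{1/3}}{P_*}.
\]
Since $\sum_k(S_k-S'_k)\le\tau nP$, the corollary follows.

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

Let $q=\ln(1+P/P_*)$. Both bounds use a nondecreasing sequence of input positions $i_1,\ldots,i_n$, the \emph{lags} $j_k=k-i_k$, a sequence of levels $u_k$, and the \emph{drops} $d_k=u_k-u_{k+1}$. The step from $k$ to $k+1$ is called \emph{forced} if $i_{k+1}=i_k$, and \emph{free} otherwise. A forced step raises the lag by one, and a free step does not raise it.

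\subsection{Upper Bound}

For an input satisfying \eqref{eq:power}, put $u_k=\ln(1+S_k/P_*)\ge0$. We count the possible vectors $\bT=(\lfloor u_1\rfloor,\ldots,\lfloor u_n\rfloor)$. Since $\sum_{k=1}^ne^{u_k}\le ne^q$ and $t^+\le e^{t-1}$,
\begin{equation}\label{eq:over}
\sum_{k=1}^n(u_k-q)^+\le n/e.
\end{equation}

\emph{Medians.} Define a probability distribution on $\Z$ by $\pi_k(i)=w_{k-i}(1+p_i/P_*)e^{-u_k}$. Let $i_k$ be the least integer with $\sum_{i\le i_k}\pi_k(i)\ge1/2$. Then $w_{j_k}>0$. The likelihood ratio $\pi_{k+1}(i)/\pi_k(i)$ is proportional to $e^{-s_{k-i}}$, which is nondecreasing in $i$. Hence $i_k\le i_{k+1}$. Since $w$ is even and $p_i=0$ outside $[1,n]$, we also have $i_1\ge1$ and $i_n\le n$.

The positions $i\ge i_k$ carry at least half of $\pi_k$ and satisfy $w_{k+1-i}\ge e^{-s_{j_k}}w_{k-i}$. The positions $i\le i_{k+1}$ carry at least half of $\pi_{k+1}$ and satisfy $w_{k-i}\ge e^{s_{j_{k+1}-1}}w_{k+1-i}$. Therefore
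\[
s_{j_{k+1}-1}-\ln2\ \le\ d_k\ \le\ s_{j_k}+\ln2.
\]
Let $d'_k$ be the point of $[s_{j_{k+1}-1},s_{j_k}]$ nearest to $d_k$, so that $|d_k-d'_k|\le\ln2$.

\emph{Types.} A forced step has $d'_k=s_{j_k}$. Call it positive if $j_k\ge0$ and negative otherwise. For a free step, choose an integer $b_k\in[j_{k+1},j_k]$ with $d'_k\in[s_{b_k-1},s_{b_k}]$. Give the step the sign of $b_k$. If $b_k=0$, give it the sign of $d'_k$, counting zero as positive. With $c_k=|b_k|$, a free step then has
\[
|d'_k|=a_{c_k}+z_k,\qquad0\le z_k\le\delta_{c_k}.
\]
Every positive step has $d'_k\ge0$, and every negative step has $d'_k\le0$.

The \emph{type} of the input consists of all the $i_k$, the $b_k$, and the signs. There are at most $4^n$ nondecreasing sequences $(i_k)$ in $[1,n]$. Each $b_k$ has $i_{k+1}-i_k\le2^{i_{k+1}-i_k}$ possible values. So there are at most $16^n$ types.

\emph{Runs.} Fix a type, and divide the steps into maximal runs of equal sign. Consider a run $r$ with $n_r$ steps, of which $m_r\ge1$ are free, and let $J_r$ be the largest $c_k$ in it. Suppose first that it is neither the first run nor the last.

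If the run is positive, it follows a negative step, so it starts at a lag of at most zero. It also visits a lag of at least $J_r$. It must therefore contain forced steps from each of the lags $0,\ldots,J_r-1$. If the run is negative, it visits a lag of at most $-J_r$ and ends at a nonnegative lag, because a positive step follows. It must therefore contain forced steps from each of the lags $-J_r,\ldots,-1$. In both cases $n_r\ge J_r+m_r$, and the forced steps contribute at least $\phi(J_r)$ to $\sum|d'_k|$.

For such a run, put
\[
B_r=\Bigl(q-\phi(J_r)-\sum_{k\text{ free in }r}a_{c_k}\Bigr)^+.
\]
For the first and last runs, put $B_r=0$. These numbers depend only on the type. Let $U_r$ be the larger of the levels at the two ends of run $r$. The sum of $|d'_k|$ over the run is at most $U_r+n_r$. Hence
\[
\sum_{k\text{ free in }r}z_k\le B_r+(U_r-q)^++n_r,
\]
with an extra term $q$ for the first and last runs.

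For a free step $k$ in run $r$, let $\lambda_k=1+B_r/m_r$. Divide the last inequality by this number and sum over the runs. Each time index is an end of at most two runs, so \eqref{eq:over} gives
\begin{equation}\label{eq:weighted}
\sum_{k\text{ free}}z_k/\lambda_k\le3n+2q.
\end{equation}

\emph{Counting.} By \eqref{eq:weighted}, the number of vectors $(\lfloor z_k\rfloor)$ that occur with the given type is at most
\[
e^{3n+2q}\prod_{k\text{ free}}\ \sum_{z\in\Z\cap[0,\delta_{c_k}]}e^{-z/\lambda_k}
\ \le\ e^{3n+2q}\,2^n\prod_r\ \prod_{k\text{ free in }r}\bigl(1+\min(\delta_{c_k},B_r/m_r)\bigr).
\]
Here we used that each sum over $z$ is at most $1+\min(\delta_{c_k},\lambda_k)$. If $B_r=0$, the product over run $r$ equals one. Otherwise the pairs $(c_k,\min(\delta_{c_k},B_r/m_r))$ form a schedule of height at most $q$. The product over the run is then at most $e^{(J_r+m_r)\Gamma(q)}\le e^{n_r\Gamma(q)}$.

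The type and $(\lfloor z_k\rfloor)$ confine each $d_k$ to an interval of length $1+2\ln2$. This leaves at most five values for $\lfloor u_k\rfloor-\lfloor u_{k+1}\rfloor$. Finally, $\lfloor u_1\rfloor$ has $O(\ln n)$ possible values. Therefore
\[
I(\bX;\bT)\le H(\bT)\le n\bigl(\Gamma(q)+3+\ln160\bigr)+o(n).
\]
Take $\hat V_k=\ln\PASE+3\lfloor u_k\rfloor+3$. Since $(1+t)^3/8\le1+t^3/2\le(1+t)^3$ for $t\ge0$, \eqref{eq:scale} gives $0\le\hat V_k-\ln\rho_k\le3+\ln8$. Lemma~\ref{lem:genie} with $G=2g_*$ now yields
\[
C(P)\le\Gamma(q)+\ln(1+2g_*)+14.
\]

\subsection{Lower Bound}

If $P<P_*$, then $\Gamma(q)\le q\le\ln2$ and there is nothing to prove. Assume that $P\ge P_*$, and take a schedule of height at most $q$. Deleting the pairs with $z_t<4$ does not raise its height and lowers its rate by at most $\ln5$. If no pair remains, the rate was at most $\ln5$. We may thus assume that all $z_t\ge4$ and that $c_1\le\cdots\le c_m=J$. Let $z_{\max}=\max_tz_t$.

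\emph{Levels.} We build a lag sequence of period $2(J+m)$. The first half-period starts at lag $0$. At each lag $c=0,\ldots,J$, it makes one free step for every $t$ with $c_t=c$ and then, if $c<J$, a forced step. The free steps keep the lag unchanged, except for the last, which returns it to $0$. The forced step from lag $c$ has drop $s_c$, and free step $t$ has nominal drop $a_{c_t}+z_t/2$. The second half-period is the mirror image of the first: time is reversed, and lags and drops change sign.

Data are sent by adding to the drop of free step $t$ an integer $\xi$ with $|\xi|\le z_t/4$. The data determine $|\xi|$. The sign of $\xi$ is chosen opposite to that of the sum of all earlier additions (positive if that sum is zero), which keeps the sum within $\pm z_{\max}/4$. Start at $u_1=q-z_{\max}/4$. The nominal descent in a half-period is at most $q-z_{\max}/2$, so $0\le u_k\le q$ for all $k$. Since $z_t\ge4$,
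\begin{equation}\label{eq:margin}
s_{j_{k+1}-1}+1\le d_k\le s_{j_k}-1\ \text{ on free steps},\qquad s_{j_{k+1}-1}=d_k=s_{j_k}\ \text{ on forced steps}.
\end{equation}

Let $n-1$ be a multiple of the period; other lengths are handled by padding with zeros. Different data give different vectors $\bu$, and any two of these differ by an integer vector. Free step $t$ offers $1+\lfloor z_t/4\rfloor\ge(1+z_t)/5$ choices. So there are at least $e^{(n-1)(R-\ln5)}$ vectors $\bu$, where $R$ is the rate of the schedule.

\emph{Inputs.} The positions $i_k=k-j_k$ run from $1$ to $n$. Put $P_0=P_*/5$, and send nonnegative real symbols with
\[
p_{i_k}=P_0e^{u_k}/w_{j_k}
\]
and with zero power elsewhere. This is consistent, because the right side does not change across a forced step.

Let $F(k,l)$ be the number of free steps between times $k$ and $l$. We claim that
\begin{equation}\label{eq:dom}
w_{k-i_l}\,p_{i_l}\le P_0e^{u_k-F(k,l)}.
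\end{equation}
We may assume that $w_{k-i_l}>0$. If $k\ge l$, then $j_t\le t-i_l$ for $l\le t<k$, so \eqref{eq:margin} gives
\[
u_l-u_k\le\sum_{t=l}^{k-1}s_{t-i_l}-F(k,l)=\phi(k-i_l)-\phi(j_l)-F(k,l).
\]
If $k<l$, then $j_{t+1}-1\ge t-i_l$ for $k\le t<l$, so
\[
u_k-u_l\ge\sum_{t=k}^{l-1}s_{t-i_l}+F(k,l)=\phi(j_l)-\phi(k-i_l)+F(k,l).
\]
Either inequality is \eqref{eq:dom}. For fixed $k$, one nonzero input has $F=0$, and at most two have any given value $F\ge1$. Since $1+2/(e-1)<2.2$,
\begin{equation}\label{eq:S}
P_0e^{u_k}\le S_k\le2.2\,P_0e^{u_k},\qquad1\le k\le n.
\end{equation}
The powers $p_i$ are bounded independently of $n$, so $\sum_{k\notin[1,n]}S_k=o(n)$. Thus
\[
\sum_ip_i=\sum_{k\in\Z}S_k\le2.2\,nP_0e^q+o(n)\le0.88\,nP+o(n),
\]
and \eqref{eq:power} holds for large $n$.

\emph{Decoding.} Since $S_k\ge P_*/5$, we have $\eta S_k^3\le\rho_k\le251\eta S_k^3$. Let
\[
\hat u_k=\frac13\ln\frac{|Y_k|^2}{\eta P_0^3},\qquad Q_k=\frac{|Y_k|^2}{\rho_k}.
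\]
By \eqref{eq:S}, $3|\hat u_k-u_k|\le8+|\ln Q_k|$. For a fixed input, the $Q_k$ are independent, $\E[Q_k]=1+p_k/\rho_k\le1+g_*/w_0$, and $\Pr\{Q_k\le\epsilon\}\le\epsilon$ for all $\epsilon>0$. Hence the variables $|\ln Q_k|$ have uniformly bounded variances, and
\[
\E|\ln Q_k|\le1+\ln(2+p_k/\rho_k).
\]
Put $D=4+\ln(2+2g_*)$. Lemma~\ref{lem:snr} and the inequalities of Jensen and Chebyshev show that $\|\hat{\bu}-\bu\|_1\le Dn$ with probability tending to one, uniformly over the data.

The number of integer vectors of $\ell_1$ norm at most $2Dn$ is at most $e^{2Dn}(\sum_{z\in\Z}e^{-|z|})^n\le(2.2\,e^{2D})^n$. Select vectors $\bu$ greedily so that their pairwise distances exceed $2Dn$, and decode to the selected vector nearest to $\hat{\bu}$. The error probability vanishes, and so $C(P)\ge R-\ln11-2D$. Taking the supremum over schedules, and accounting for the deleted pairs, gives
\[
C(P)\ge\Gamma(q)-\ln55-2D.
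\]

For the last assertion of the theorem, repeat one pair many times to see that $\sup_q\Gamma(q)=\ln(1+\sup_c\delta_c)$. By the definitions, $\kappa/2\le\sup_c\delta_c\le\kappa$.

\section{Proof of Theorem~\ref{th:iff}}\label{app:iff}

Let $\kappa_N$ be the curvature of the profile $w_j\propto f(j/N)$. Since $f$ is bounded, unimodal, and integrable, Riemann sums give $w_0=O(1/N)$ and $\sum_jw_j\cos(\omega j/N)\to\hat f(\omega)$. If $f>0$, then $\psi=-\ln f$ is a finite convex function. Its second derivative is a nonnegative measure $\mu$, and for $b>0$,
\begin{equation}\label{eq:hat}
\psi(t+b)-2\psi(t)+\psi(t-b)=\int(b-|x-t|)^+\,d\mu(x).
\end{equation}

\emph{(c) implies (a).} The function $f$ is continuous and $\hat f\ge0$, so $f$ is positive definite, and so are its samples. For $b\le1$ we have $(b-|x|)^+\le b(1-|x|)^+$. Hence \eqref{eq:hat} gives $\kappa_N\le\kappa_f/N$, and (a) follows from Theorem~\ref{th:main}.

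\emph{(a) implies (b).} This holds because $\bar C(P)\le C_*$.

\emph{(b) implies (c).} By Theorem~\ref{th:general}, $\kappa_N<\infty$ for some $N$. Thus $f$ is positive on $\Z/N$, and hence everywhere. The functions $(1/N-|x-j/N|)^+$, $j\in\Z$, sum to $1/N$, and each has $\mu$-integral at most $\kappa_N$. At most $2N+3$ of them are nonzero somewhere on $[t-1,t+1]$. By \eqref{eq:hat}, $\kappa_f\le N(2N+3)\kappa_N<\infty$.

Suppose now that $\lambda=\hat f(\omega)<0$ for some $\omega$. By continuity, we may take $\omega/2\pi$ to be a nonzero rational number. For $0<\epsilon<1$, apply Lemma~\ref{lem:gauss} with $P_k=P_*(1+\epsilon\cos\theta_k)$, where $\theta_k=\omega k/N$. As $N\to\infty$, we have, uniformly in $k$,
\[
m_{1,k}=P_*(1+\epsilon\lambda\cos\theta_k)+o(1),\qquad m_{2,k},\,m_{3,k}\to0,
\]
and the phases $\theta_k$ become equidistributed modulo $2\pi$. By \eqref{eq:scale},
\[
\liminf_{N\to\infty}C_N(P_*)\ge\frac1{2\pi}\int_0^{2\pi}\ln\bigl(1+g_*A(\theta)\bigr)\,d\theta,\qquad
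A(\theta)=\frac{3(1+\epsilon\cos\theta)}{2+(1+\epsilon\lambda\cos\theta)^3}.
\]
Since $3/(2+(1+x)^3)=1-x+O(x^3)$, the mean of $A$ is $\bar A=1-\lambda\epsilon^2/2+O(\epsilon^3)$. Fix $\epsilon$ so that $\bar A>1$. As $g_*\to0$, the lower bound is $g_*\bar A+O(g_*^2)$, whereas $C_*\le g_*$. Link parameters with small enough $g_*$ therefore violate (b). Hence $\hat f\ge0$.

\section{Proof of Corollary~\ref{cor:beta}}\label{app:beta}

For $0<\beta\le2$, the function $e^{-|t|^\beta}$ is the characteristic function of a symmetric stable law \cite[Ch.~XVII]{feller}, so the profile is positive definite. Since $x^{\beta/2}$ is concave and subadditive,
\[
|j+1|^\beta+|j-1|^\beta\le2(j^2+1)^{\beta/2}\le2|j|^\beta+2.
\]
Thus $\kappa\le2N^{-\beta}$, and Theorem~\ref{th:main} applies.

For $\beta>2$, the profile is log-concave. Up to constant factors depending on $\beta$ and $N$, $a_c$ equals $c^{\beta-1}$ and $\delta_c$ equals $(c+1)^{\beta-2}$. For large $q$, put
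\[
J_0=(q/\ln q)^{1/\beta},\qquad\Gamma_0=(\beta-2)\ln J_0=(1-2/\beta)(\ln q-\ln\ln q).
\]
By Theorem~\ref{th:general}, it suffices to show that $\Gamma(q)=\Gamma_0+O(1)$.

For the lower bound, take $J=\lfloor\epsilon J_0\rfloor$ and $m=\lceil J\ln q\rceil$ copies of the pair $(J,\delta_J)$. The height is $O(J^\beta\ln q)$, which is at most $q$ if the constant $\epsilon$ is small enough. The rate is at least $(1-1/\ln q)\ln(1+\delta_J)=\Gamma_0-O(1)$.

For the upper bound, any schedule of height at most $q$ satisfies $\sum_tc_t^{\beta-1}=O(q)$ and
\begin{equation}\label{eq:term}
\ln(1+z_t)\le(\beta-2)\ln(1+c_t)+O(1)\le\Gamma_0+O(1)+O\bigl((c_t/J_0)^{\beta-1}\bigr).
\end{equation}
Since $q/J_0^{\beta-1}=J_0\ln q=O(J_0\Gamma_0)$, there is a constant $B$ such that
\[
\sum_t\ln(1+z_t)\le m(\Gamma_0+O(1))+BJ_0\Gamma_0.
\]
If $J\ge BJ_0$, this bounds the rate by $\Gamma_0+O(1)$. If $J<BJ_0$, then \eqref{eq:term} bounds every term, and hence the rate, by $\Gamma_0+O(1)$.

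\end{document}
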